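# Sharp dependence on the data dimension of model-independent cubature for Bayesian experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how cubature for the expected information gain must depend on the number $k$ of observations, for Gevrey regular forward models with a uniform prior and standard Gaussian noise. We consider all estimators that sum functionals of the likelihood over $N$ data nodes. The nodes and functionals may be random, but may not depend on the model. This class contains the full and sparse tensor quasi-Monte Carlo methods of Kaarnioja and Schillings. We prove that its optimal worst-case root-mean-square error is $N^{-1/2+o(1)}$ throughout the range $N\le k^{k/2}$. For every $\alpha>1/2$, the best constant in an error bound of order $N^{-\alpha}$ is $k^{(2\alpha-1)k/4}$, up to a factor $\mathrm e^{O(k)}$. The lower bounds come from entire one-parameter models whose range is a circle. The matching upper bounds use random lattices and exact inner integrals. For $\alpha<1$ and under a standard summability condition, a sparse tensor method attains the optimal constant with every likelihood evaluation counted.

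## 1 Introduction

Bayesian experimental design ranks measurement configurations by how much they are expected to reveal about an unknown parameter. The usual criterion, the expected information gain (EIG), is a double integral. The inner integral runs over the parameters and the outer integral over the data.

For models governed by partial differential equations (PDEs), the parameter dimension $s$ is large. Kaarnioja and Schillings [12] showed that this is no obstacle to quasi-Monte Carlo (QMC) methods. Their sparse tensor cubature has an error bound of order $N^{-1+\delta}$ with a constant independent of $s$.

That constant does depend on the data dimension $k$. On the truncated data domain $[-K,K]^k$, their bound for the highest mixed derivative contains the factor $\exp(k^2K^2/2)$. They do not expect convergence independent of $k$, and they name this dependence as a subject for further work [12, Sects. 5.3, 6, 10].

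We find the smallest possible constant for methods of this type. At the rate $N^{-1+\delta}$, $0<\delta<1/2$, it is $k^{(1-2\delta)k/4}\mathrm e^{O(k)}$, although plain Monte Carlo has a constant independent of $k$.

### 1.1 Literature overview

The double-loop Monte Carlo estimator of the EIG goes back to Ryan [15], and a multilevel version is given in [10]. Bartuska et al. [3] use randomized QMC points in both loops. Bartuska, Liu and Tempone [4] obtain higher rates in fixed dimension by taking medians. Chen et al. [5] combine an inner QMC rule with an outer Monte Carlo rule. These works prove upper bounds.

Goldfeld et al. [11] show that estimating the entropy of a Gaussian mixture from samples can require exponentially many samples in $k$. Their signals range over $[-1,1]^k$, so the signal energy grows with $k$. Here the energy is bounded, and the question is when cubature starts to improve on the Monte Carlo rate. We know of no earlier lower bound for this question in experimental design.

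The closest work in method concerns depth separation for neural networks [7]. Daniely [6] used spherical harmonics to show that functions of an inner product on a product of two spheres are hard to approximate by sums of ridge functions. We borrow this setting and combine it with a dimension count of the kind used for random features [8]. Two new steps are needed. We construct analytic models whose EIG is a function of an inner product that no single likelihood can see. We then bound the high harmonics of this function from below, using the complex zeros of the evidence.

For the upper bounds we use Siegel's mean value theorem [16] and a variance argument known from randomized Frolov cubature [17]. The sparse tensor combination follows [9, 10, 12].

### 1.2 Outline of the paper

Our contributions, for the model class of Assumption 2.1 and $k\ge10$, are as follows.

- For additive estimators with model-independent data nodes (Definition 2.2), the Monte Carlo exponent $1/2$ is optimal up to $N=k^{k/2}$ nodes. For $N=k^{\gamma k}$ with $\gamma>1/2$, the optimal error is $\exp(-\Theta(k^{2(1+\gamma)/3}))$, which is smaller than any power of $N$ as $k\to\infty$.
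- In the same class, the optimal constant at any rate $\alpha>1/2$ is $k^{(2\alpha-1)k/4}\mathrm e^{O(k)}$. For $\alpha<1$ and under Assumption 7.1, this remains true when all likelihood evaluations are counted.
- The Monte Carlo barrier also holds for double-loop estimators with bounded weights and model-independent parameter and noise nodes.

The lower bounds do not cover nodes that are adapted to the model in other ways, or the medians used in [4].

Section 2 defines the estimators. Section 3 constructs the hard models, and Section 4 studies their EIG. The lower bounds are proved in Section 5. Sections 6 and 7 give the matching upper bounds, and the main result is Theorem 6.4. Section 8 concludes. Appendix A contains a computation with spherical harmonics.

### 1.3 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm. The standard Gaussian density on $\mathbb R^k$ is $\varphi$, and
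$$I(F):=\int_{\mathbb R^k}F(y)\varphi(y)\,\mathrm dy,\qquad g(x):=x\log x .$$
The letters $c,C$ denote positive constants that may change from line to line. They may depend on $M,\beta,\boldsymbol b$ from Assumption 2.1 and on the exponents $\alpha,\gamma,p$. They never depend on $k$, $s$ or $N$.

Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, with orthogonal projection $\Pi_\ell$. Then
$$\dim\mathcal H_\ell\ge\binom{\ell+d-2}{d-2}\ge(\ell/d)^{d-2}.\tag{1.1}$$
For $J\in C[-1,1]$, the Funk–Hecke theorem says that the integral operator with kernel $J(\langle V,W\rangle)$ acts on $\mathcal H_\ell$ as a scalar $\lambda_\ell(J)$. See [1, Ch. 2] for these facts.

## 2 Problem setting

Fix any $s\ge1$. Let $\theta$ be uniformly distributed on $\Theta_s:=[-\frac12,\frac12]^s$, and let
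$$y=G(\theta)+\eta,\qquad \eta\sim\mathcal N(0,I_k).$$
The likelihood is $f(\theta,y):=\varphi(y-G(\theta))$, and $\mathrm{EIG}(G)$ is the mutual information of $\theta$ and $y$. We regard the design as part of $G$. A noise covariance with spectrum in a fixed compact subset of $(0,\infty)$ reduces to this case by whitening, with different constants.

We use the regularity condition of [12].

**Assumption 2.1.** Let $M\ge1$ and $\beta\ge1$, and let $\boldsymbol b=(b_j)_{j\ge1}$ be nonnegative with $b_1>0$. The class $\mathcal G_k$ consists of all smooth $G:\Theta_s\to\mathbb R^k$ such that
$$\|\partial^{\nu}G(\theta)\|\le M(|\nu|!)^\beta\boldsymbol b^{\nu}\quad\text{for all }\theta\in\Theta_s,\ \nu\in\mathbb N_0^s .$$

For a probability measure $\mu$ on $\Theta_s$, put
$$\rho_\mu(y):=\frac1{\varphi(y)}\int f(\theta,y)\,\mathrm d\mu(\theta)=\int \mathrm e^{y\cdot G(\theta)-\|G(\theta)\|^2/2}\,\mathrm d\mu(\theta).$$
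We write $\rho$ when $\mu$ is the prior. Taking relative entropies with respect to $\mathcal N(0,I_k)$ gives
$$\mathrm{EIG}(G)=\frac12\int_{\Theta_s}\|G(\theta)\|^2\,\mathrm d\theta-I(g\circ\rho).\tag{2.1}$$
The first term is a functional of $f(\cdot,0)$.

**Definition 2.2.** An *additive estimator* has the form
$$A(G)=\sum_{i=1}^n\Phi_i\big(f(\cdot,y_i)\big),$$
where $y_i\in\mathbb R^k$ and each $\Phi_i$ is a functional such that the $i$th summand is bounded on $\mathcal G_k$. The number $n$, the nodes and the functionals may be random, but they do not depend on $G$. All maps are assumed jointly measurable. The estimator *uses $N$ data nodes* if $\mathbb E n\le N$.

The functionals may be nonlinear and need no common bound. The full and sparse tensor methods of [12] are additive for every choice of generating vectors, shifts, levels and truncation. Any model-independent outer cubature rule with exact inner integrals is also additive, whatever its weights.

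We study the minimal worst-case root-mean-square (R.M.S.) error
$$\mathcal E(N,k):=\inf_A\sup_{G\in\mathcal G_k}\sqrt{\mathbb E\,|A(G)-\mathrm{EIG}(G)|^2},$$
where $A$ ranges over additive estimators using $N$ data nodes. Padding a model with zero components preserves its EIG and multiplies each likelihood by a known constant. Hence $\mathcal E(N,k)$ is nondecreasing in $k$.

*Remark 2.3.* Some restriction on how the nodes are combined is necessary. The likelihoods at the origin and at the $k$ coordinate vectors already determine $G$.

## 3 Model problem

Let $d=2h$ be even with $6\le d\le k$. We identify the span of the first $d$ coordinates of $\mathbb R^k$ with $\mathbb R^{h\times2}$, and let $\mathbb S$ be its unit sphere. Let $P_\theta\in\mathbb R^{2\times 2}$ be the orthogonal projection onto the line spanned by $(\cos\pi\theta_1,\sin\pi\theta_1)^{\mathrm T}$. For $V,W\in\mathbb S$, define
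$$G_{V,W}(\theta):=\kappa\big(VP_\theta+W(I_2-P_\theta)\big),\qquad t:=\langle V,W\rangle .\tag{3.1}$$
Here $0<\kappa\le\frac13\mathrm e^{-2\pi/b_1}$ is fixed. In Lemma 4.1 we also require $\kappa$ to lie below an absolute constant. We set $a:=\kappa^2/4\le1/36$.

For $Y\in\mathbb R^{h\times2}$, we call a bounded measurable function $\Psi$ on $\mathbb S\times\mathbb S$ *$Y$-invariant* if
$$\Psi(OV,W)=\Psi(V,W)\quad\text{for all orthogonal }O\in\mathbb R^{h\times h}\text{ with }OY=Y .$$
Finally, define
$$B(z):=\sum_{n\ge0}\frac{z^n}{(n!)^2},\qquad H(\tau):=\int_0^\infty g\big(B(\tau u)\big)\,\mathrm e^{-u}\,\mathrm du\quad(\tau\ge0).$$

**Lemma 3.1.** *The models (3.1) have the following properties.*

1. *$G_{V,W}\in\mathcal G_k$.*
2. *The $i$th summand of an additive estimator, evaluated at $G_{V,W}$, is $Y_i$-invariant, where $Y_i$ holds the first $d$ coordinates of $y_i$.*
3. *$\mathrm{EIG}(G_{V,W})=J(t)$, where $J(t):=2\tau-\mathrm e^{-\tau}H(\tau)$ with $\tau=a(1-t)$.*

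*Proof.* Let $S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, $S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $X=\frac\kappa2(V-W)$. Then
$$G_{V,W}(\theta)=\tfrac\kappa2(V+W)+\cos(2\pi\theta_1)XS_1+\sin(2\pi\theta_1)XS_2 .\tag{3.2}$$
Since $S_2S_1$ is antisymmetric, $\langle XS_1,XS_2\rangle=\operatorname{tr}(X^{\mathrm T}XS_2S_1)=0$. Both matrices have norm $r:=\|X\|\le\kappa$, and $r^2=2\tau$. Thus $G_{V,W}(\theta)$ is uniformly distributed on a circle of radius $r$.

We have $\|G_{V,W}\|\le2\kappa\le1$. The $n$th derivative in $\theta_1$ has norm $r(2\pi)^n\le\kappa\mathrm e^{2\pi/b_1}n!\,b_1^n$. This proves (1).

For (2), observe that
$$\|Y-G_{V,W}(\theta)\|^2=\|(Y-\kappa V)P_\theta\|^2+\|(Y-\kappa W)(I_2-P_\theta)\|^2 .$$
If $OY=Y$, then $Y-\kappa OV=O(Y-\kappa V)$. Replacing $V$ by $OV$ therefore leaves the whole likelihood function unchanged.

For (3), translations and isometric embeddings preserve the EIG. We may therefore take $G(\theta)=r(\cos2\pi\theta_1,\sin2\pi\theta_1)\in\mathbb R^2$. Then $\rho(y)=\mathrm e^{-\tau}B(\tau u)$, where $u=\|y\|^2/2$ has density $\mathrm e^{-u}$ under the Gaussian measure. Now use (2.1) and $I(\rho)=1$. ∎

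**Example 3.2.** These models are the designs of a single PDE problem. Consider
$$-\Delta u=z_0+\cos(2\pi\theta_1)z_1+\sin(2\pi\theta_1)z_2,\qquad u\in H_0^1((0,1)^2),$$
with linearly independent $z_j\in L^2$. Its solution has the form $u_0+\cos(2\pi\theta_1)u_1+\sin(2\pi\theta_1)u_2$. Choose bounded functionals $o_0,o_1,o_2$ biorthogonal to $u_0,u_1,u_2$. The observation operator
$$\tfrac\kappa2(V+W)\,o_0+XS_1\,o_1+XS_2\,o_2$$
then gives (3.2), and its norm is bounded independently of $k$.

## 4 Regularity of the expected information gain

The function $J$ does not depend on $d$. It fails to be analytic at $t=1$, and we need a quantitative form of this failure.

### 4.1 Taylor coefficients

**Lemma 4.1.** *If $\kappa$ is below a suitable absolute constant, then $J(t)=\sum_{n\ge0}c_nt^n$ on $[-1,1]$ with $\sum_n|c_n|<\infty$. Moreover, there is $n_0$ such that*
$$c_n\le-\mathrm e^{-C\sqrt n}\quad\text{for all }n\ge n_0 .$$

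*Proof.* The value $B(-x)$ is the Bessel function of order zero at $2\sqrt x$. Its product formula [14, §10.21] gives
$$B(z)=\prod_{m\ge1}(1+z/x_m),\qquad 0<x_1<x_2<\cdots,\qquad \sum_m x_m^{-1}=B'(0)=1 .$$
Hence $\log B(z):=\sum_m\operatorname{Log}(1+z/x_m)$ is holomorphic off $(-\infty,-x_1]$. From $|\operatorname{Arg}(1+w)|\le\pi|w|$ and $|B(z)|\le\mathrm e^{2\sqrt{|z|}}$ we obtain
$$|B(z)\log B(z)|\le C(1+|z|)\,\mathrm e^{4\sqrt{|z|}} .$$
The function $B\log B$ extends continuously from the open to the closed upper half-plane. At $-x<0$ its imaginary part is $\pi Z(x)B(-x)$, where $Z(x):=\#\{m:x_m<x\}\le x$.

By dominated convergence, $H$ is holomorphic off $(-\infty,0]$ and continuous up to this cut from either side. It satisfies $H(\bar\tau)=\overline{H(\tau)}$, and for $w>0$
$$\operatorname{Im}H(-w+\mathrm i0)=\frac\pi w\int_{x_1}^\infty Z(x)B(-x)\,\mathrm e^{-x/w}\,\mathrm dx .$$
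Let $x_*=(x_1+x_2)/2$. Since $B(-x)<0$ on $(x_1,x_2)$, the integral over this interval is at most $-c\,\mathrm e^{-x_*/w}$. For $w\le1$, the remaining integral has modulus at most $C\mathrm e^{-x_2/w}$. There is thus an absolute constant $w_0\in(0,1]$ such that
$$\operatorname{Im}H(-w+\mathrm i0)\le-c\,\mathrm e^{-x_*/w}\quad\text{for }0<w\le w_0 .$$

Assume $a\le w_0$. The function $J$ is holomorphic off $[1,\infty)$. For $1<x\le2$ and $w=a(x-1)$,
$$\operatorname{Im}J(x+\mathrm i0)=\mathrm e^{w}\operatorname{Im}H(-w+\mathrm i0)\le-c\,\mathrm e^{-C/(x-1)} .$$
Cauchy's formula on the disc $|t|<2$ slit along $[1,2)$ gives
$$c_n=\frac1\pi\int_1^2\operatorname{Im}J(x+\mathrm i0)\,x^{-n-1}\,\mathrm dx+O(2^{-n}).$$
The integrand is negative. Keeping only the interval $n^{-1/2}\le x-1\le2n^{-1/2}$ proves the bound for large $n$.

The coefficients are eventually negative and $J(t)$ stays bounded as $t\uparrow1$, so $\sum_n|c_n|<\infty$. The expansion extends to $t=\pm1$ by continuity. ∎

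### 4.2 Harmonic coefficients

**Lemma 4.2.** *Let $L\ge\max\{d,n_0\}$ and $\ell=\lceil L^{3/2}\rceil$. Then $|\lambda_\ell(J)|\ge d^{-d/2}\mathrm e^{-CL}$.*

*Proof.* By Lemma A.1, $\lambda_\ell(J)=\sum_{n\ge\ell}c_n\lambda_\ell(t^n)$ with $\lambda_\ell(t^n)\ge0$. Since $\ell\ge n_0$, no term is positive, and it suffices to bound one term.

Choose $n\equiv\ell\pmod2$ with $L^2\le n\le L^2+2$, and put $m=(n+\ell)/2$. Then $|c_n|\ge\mathrm e^{-CL}$, and Lemma A.1 gives
$$2^{-n}\binom nm\ge\frac{\mathrm e^{-\ell^2/n}}{n+1}\ge\mathrm e^{-CL}.$$
Using $x^d\le\mathrm e^{dx}$ for $x>0$, we also have
$$\binom{m+h-1}{h-1}\le\Big(\frac{\mathrm e(n+h)}h\Big)^h\le d^{d/2}\Big(\frac{5L}d\Big)^d\le d^{d/2}\mathrm e^{5L}.$$
Inserting these bounds into (A.1) proves the claim. ∎

## 5 Lower bounds for the double integral

We begin with a general approximation result. Additive estimators correspond to $D=0$, and double-loop estimators will need $D>0$.

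**Lemma 5.1.** *Let $L\ge\max\{d,n_0\}$ and $\ell=\lceil L^{3/2}\rceil$. Let*
$$S(V,W)=\sum_{i=1}^n\sum_{m=0}^D\langle V,W\rangle^m\,\Psi_{i,m}(V,W),$$
*where each $\Psi_{i,m}$ is $Y_i$-invariant. If*
$$n\binom{d+D}d(\ell+D+1)^6\le\tfrac12(\ell/d)^{d-2},\tag{5.1}$$
*then $\|J(\langle V,W\rangle)-S(V,W)\|_{L^2(\sigma\otimes\sigma)}\ge d^{-d/4}\mathrm e^{-CL}$.*

*Proof.* We first count the polynomials on $\mathbb S$ that are invariant under the stabilizer of $Y_i$. After an orthogonal change of coordinates in $\mathbb R^h$, the last $h-2$ rows of $Y_i$ vanish. The stabilizer then contains the orthogonal group acting on the last $h-2$ rows $V''$ of $V$.

The first fundamental theorem for the orthogonal group [18] says that its polynomial invariants are generated by inner products. An invariant polynomial is therefore a polynomial in the four entries of the first two rows of $V$ and the three distinct entries of $(V'')^{\mathrm T}V''$. The relation $\|V\|=1$ eliminates one of the latter. Hence the invariant polynomials of degree at most $q$ span a space of dimension at most $(q+1)^6$ on $\mathbb S$.

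Let $T$ be the integral operator with kernel $S$. Expanding $\langle V,W\rangle^m$ shows that its range is contained in the span of the functions $V^\nu\psi(V)$. Here $V^\nu$ is a monomial of degree at most $D$, and $\psi\in L^2(\sigma)$ is invariant under the stabilizer of some $Y_i$.

The projection $\Pi_\ell(V^\nu\psi)$ is unchanged if $\psi$ is replaced by $\sum_{q\le\ell+D}\Pi_q\psi$. This is an invariant polynomial, because each $\Pi_q$ commutes with orthogonal transformations. The rank of $\Pi_\ell T$ is therefore at most the left-hand side of (5.1).

By (1.1), $\Pi_\ell T$ vanishes on a subspace of $\mathcal H_\ell$ of dimension at least $\frac12(\ell/d)^{d-2}$. The operator with kernel $J-S$ maps each unit vector of this subspace to a vector of norm at least $|\lambda_\ell(J)|$. Its Hilbert–Schmidt norm equals $\|J-S\|_{L^2}$. Lemma 4.2 and $\ell/d\ge\sqrt d$ now give
$$\|J-S\|_{L^2}\ge2^{-1/2}d^{(d-2)/4}\,d^{-d/2}\mathrm e^{-CL},$$
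which implies the claim. ∎

### 5.1 Additive estimators

**Theorem 5.2.** *Under Assumption 2.1, let $k\ge10$ and $L\ge k$. Then*
$$N\le L^{-14}\big(L^{3/2}/k\big)^k\quad\Longrightarrow\quad\mathcal E(N,k)\ge k^{-k/4}\mathrm e^{-CL}.$$

*Proof.* Let $d=2\lfloor k/2\rfloor$ and $C_1=\max\{n_0,4\cdot3^6\}$. Put $L'=C_1L$ and $\ell=\lceil L'^{3/2}\rceil$. Since $d-2\ge k-3$ and $\ell+1\le3L'^{3/2}$,
$$\frac{(\ell/d)^{d-2}}{(\ell+1)^6}\ge3^{-6}L'^{-14}\Big(\frac{L'^{3/2}}k\Big)^k\ge3^{-6}C_1^{3k/2-14}N\ge4N .$$
Thus (5.1) holds with $D=0$ whenever $n\le2N$. For an estimator $A$ using $N$ data nodes, this event has probability at least $1/2$. Lemmas 3.1 and 5.1 and Fubini's theorem give
$$\iint\mathbb E\,\big|A(G_{V,W})-\mathrm{EIG}(G_{V,W})\big|^2\,\mathrm d\sigma(V)\,\mathrm d\sigma(W)\ge\tfrac12k^{-k/2}\mathrm e^{-2CL'} .$$
The worst-case error is at least this average, as in Bakhvalov's method [2]. ∎

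In Example 3.2, the proof bounds the error averaged over the designs, and not only the error at the worst design.

**Corollary 5.3.** *Under Assumption 2.1 and for $k\ge10$,*
$$\mathcal E(k^{k/2},k)\ge k^{-k/4}\mathrm e^{-Ck}.\tag{5.2}$$
*Moreover, $\mathcal E(N,k)\ge N^{-1/2-C/\log\log N}$ for $3\le N\le k^{k/2}$.*

*Proof.* Take $L=C_2k$ in Theorem 5.2. Since $3k/2-14\ge k/10$, a large absolute constant $C_2$ satisfies $C_2^{3k/2}\ge L^{14}$ for all $k\ge10$. This gives (5.2).

Next let $k'\in\{10,\dots,k\}$ be minimal with $N\le k'^{k'/2}$. Minimality implies $k'^{k'/2}\le N\mathrm e^{Ck'}$ and $k'\le C\log N/\log\log N$. By monotonicity and (5.2),
$$\mathcal E(N,k)\ge\mathcal E(k'^{k'/2},k')\ge N^{-1/2}\mathrm e^{-Ck'}.\qquad∎$$

### 5.2 Double-loop estimators

Double-loop methods generate their data from the model, so they are not additive in the sense of Definition 2.2. We consider
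$$A(G)=w_0+\sum_{i=1}^Nw_i\log\frac{f(\theta^{(i)},y_i)}{\int f(\theta,y_i)\,\mathrm d\mu_i(\theta)},\qquad y_i=G(\theta^{(i)})+\eta_i,\tag{5.3}$$
where the $\mu_i$ are probability measures and $|w_i|\le1$ for $i\ge1$. All of $w_i,\theta^{(i)},\eta_i,\mu_i$ may be random, but they do not depend on $G$. This includes double-loop Monte Carlo and QMC estimators, and their multilevel combinations, without importance sampling.

**Theorem 5.4.** *Under Assumption 2.1, for every $\varepsilon>0$ there is $N_0$, independent of $k$ and $s$, with the following property. If $N_0\le N\le k^{k/2}$, then every estimator (5.3) has worst-case R.M.S. error at least $N^{-1/2-\varepsilon}$ on $\mathcal G_k$.*

*Proof.* Let $k'$ be minimal with $N\le k'^{k'/2}$, and let $d=2\lfloor k'/2\rfloor$. Then $d\le k$ and $N=d^{d/2+O(1)}$.

For $G=G_{V,W}$, put $\delta_i(\theta)=G(\theta)-G(\theta^{(i)})$. By (3.2), $\frac12\|\delta_i\|^2=2a(1-t)\chi_i$, where $\chi_i(\theta)=1-\cos2\pi(\theta_1-\theta_1^{(i)})\in[0,2]$. The $i$th logarithm in (5.3) is therefore the value at $\zeta=t$ of
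$$\Psi_i(V,W,\zeta):=-\log\int\exp\big(\eta_i\cdot\delta_i(\theta)-2a(1-\zeta)\chi_i(\theta)\big)\,\mathrm d\mu_i(\theta).$$
Let $Y_i$ hold the first $d$ coordinates of $\eta_i$. Then $\eta_i\cdot\delta_i(\theta)=\kappa\langle Y_i,(V-W)(P_\theta-P_{\theta^{(i)}})\rangle$. Hence $\Psi_i(\cdot,\cdot,\zeta)$ is $Y_i$-invariant for fixed $\zeta$.

The difference $\Psi_i(V,W,1)-\Psi_i(V,W,\zeta)$ is the logarithm of an average of $\mathrm e^{-2a(1-\zeta)\chi_i}$ with respect to a probability measure. For complex $|\zeta|\le2$, the exponent has modulus at most $12a\le1/3$. The difference is thus holomorphic there and bounded by $1$.

By Cauchy's estimates, truncating the Taylor series of $\Psi_i$ about $\zeta=0$ at degree $D$ causes an error of at most $2^{-D}$ for $|\zeta|\le1$. So $A(G_{V,W})$ is within $N2^{-D}$ of a function $S$ as in Lemma 5.1, with $n=N$.

Choose $D=\lceil2d\log d\rceil$ and $L=d(\log d)^{3/4}$. The left-hand side of (5.1) is at most $d^{d/2+O(1)}(C\log d)^d$. The right-hand side is at least $d^{d/2-O(1)}(\log d)^{9d/8}$. Thus (5.1) holds for large $N$, and every realization has $L^2(\sigma\otimes\sigma)$ error at least
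$$d^{-d/4}\mathrm e^{-CL}-N2^{-D}=N^{-1/2-o(1)}.$$
Fubini's theorem completes the proof. ∎

## 6 Lattice cubature for the outer integral

### 6.1 Regularity of the outer integrand

Let $\mathcal T:=\{z\in\mathbb C^k:\|\operatorname{Im}z\|\le1/M\}$ and write $y=\operatorname{Re}z$. Let $\mathcal F$ be the space of functions that are holomorphic near $\mathcal T$ and grow at most exponentially in $\|y\|$ on $\mathcal T$.

Fix a maximal $1$-separated set $\Omega$ of unit vectors in $\mathbb R^k$. Then $|\Omega|\le3^k$, and every $\xi\in\mathbb R^k$ satisfies $\omega\cdot\xi\ge\|\xi\|/2$ for some $\omega\in\Omega$. We equip $\mathcal F$ with the norm
$$\|F\|_*^2:=\sum_{\omega\in\Omega\cup\{0\}}\int_{\mathbb R^k}|F(y-\mathrm i\omega/M)|^2\varphi(y)\,\mathrm dy .$$
Since $\|y\|\le\sum_j|y_j|$, a bound $|F(z)|\le C\mathrm e^{C\|y\|}$ on $\mathcal T$ implies $\|F\|_*\le C^k$.

**Lemma 6.1.** *Let $G\in\mathcal G_k$, and let $\mu,\mu'$ be probability measures on $\Theta_s$. Then $g\circ\rho_\mu\in\mathcal F$ and $\|g\circ\rho_\mu\|_*\le C^k$. On $\mathcal T$,*
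$$|g(\rho_\mu(z))-g(\rho_{\mu'}(z))|\le C(1+\|y\|)\,|\rho_\mu(z)-\rho_{\mu'}(z)| .$$

*Proof.* On $\mathcal T$ we have $|\operatorname{Im}(z\cdot G)|\le1$. Thus $\rho_\mu(z)$ and $\rho_{\mu'}(z)$ lie in the convex set
$$\big\{w:\ \operatorname{Re}w\ge\tfrac12\mathrm e^{-M\|y\|-M^2/2},\ |w|\le\mathrm e^{M\|y\|}\big\}.$$
On this set the principal logarithm is holomorphic and bounded by $C(1+\|y\|)$. The claims follow, using $g'=1+\log$. ∎

### 6.2 The cubature rule

**Lemma 6.2.** *For $k\ge2$ and $L\ge k$, there is a random cubature rule $Q$ with at most $(C_0L^{3/2}/k)^k$ nodes in expectation such that*
$$\sqrt{\mathbb E|Q(F)-I(F)|^2}\le k^{-k/4}\mathrm e^{-L}\|F\|_*\quad\text{for all }F\in\mathcal F .$$
*Here $C_0$ depends only on $M$.*

*Proof.* Let $R=2ML$, let $\mathcal B_R$ be the centered ball of radius $R$, and put $v=1/(2\operatorname{vol}\mathcal B_R)$. We use the bounds
$$k^{k/2}\le(2R/\sqrt k)^k\le\operatorname{vol}\mathcal B_R\le(2\pi\mathrm e/k)^{k/2}R^k .$$

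Siegel's theorem [16] provides a random lattice $\Lambda^*$ of covolume $1/v$ such that $\mathbb E\sum_{\xi\in\Lambda^*\setminus\{0\}}\psi(\xi)=v\int\psi$ for all nonnegative Borel functions $\psi$. With probability at least $1/2$, it has no nonzero point in $\mathcal B_R$. We condition on this event.

Let $\Lambda$ be the dual lattice, and let $\Delta$ be uniform on $\mathbb R^k/\Lambda$. Keep each $y\in\Lambda+\Delta$ independently with probability $q(y)=\min\{1,\mathrm e^{R-\|y\|^2/2}\}$. With $u=F\varphi$, set
$$Q(F):=v\sum_{y\text{ kept}}u(y)/q(y).$$
Since $q(y)\le\exp\big(\frac kR(R-\|y\|^2/2)\big)$, the expected number of nodes is
$$v^{-1}\int q\le v^{-1}\mathrm e^k(2\pi R/k)^{k/2}\le(C_0L^{3/2}/k)^k .$$

Given $(\Lambda,\Delta)$, the mean of $Q(F)$ is $\bar Q=v\sum_{y\in\Lambda+\Delta}u(y)$. Averaging the conditional variance over $\Delta$ gives
$$\mathbb E|Q(F)-\bar Q|^2=v\int|F|^2\varphi^2\,(q^{-1}-1)\le v\,\mathrm e^{-R}\|F\|_*^2 .$$
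Let $\hat u(\xi)=\int u(y)\mathrm e^{-2\pi\mathrm i\xi\cdot y}\,\mathrm dy$. Parseval's identity on $\mathbb R^k/\Lambda$ and Siegel's formula give
$$\mathbb E|\bar Q-I(F)|^2=\mathbb E\sum_{\xi\in\Lambda^*\setminus\{0\}}|\hat u(\xi)|^2\le2v\int_{\|\xi\|>R}|\hat u(\xi)|^2\,\mathrm d\xi .$$

For $\omega\in\Omega$, a contour shift and Plancherel's identity yield
$$\int|\hat u(\xi)|^2\mathrm e^{4\pi\omega\cdot\xi/M}\,\mathrm d\xi=\int|u(y-\mathrm i\omega/M)|^2\,\mathrm dy\le\mathrm e\int|F(y-\mathrm i\omega/M)|^2\varphi(y)\,\mathrm dy .$$
Summing over $\omega$ shows that $\int_{\|\xi\|>R}|\hat u|^2\le\mathrm e^{1-2\pi R/M}\|F\|_*^2$. The total mean square error is thus at most $2v\,\mathrm e^{-2L}\|F\|_*^2$, and $2v\le k^{-k/2}$. ∎

**Corollary 6.3.** *For $k\ge2$, $\alpha>1/2$ and $N\ge1$, there is a random cubature rule $Q_N$ with at most $N$ nodes in expectation such that*
$$\sqrt{\mathbb E|Q_N(F)-I(F)|^2}\le C^kk^{(2\alpha-1)k/4}N^{-\alpha}\|F\|_*\quad\text{for all }F\in\mathcal F .$$

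*Proof.* If $N\le(C_0\sqrt k)^k$, use Monte Carlo with $\lfloor N\rfloor$ Gaussian nodes. Its error is at most $(2/N)^{1/2}\|F\|_*$, which suffices.

Otherwise write $N=(C_0\sqrt k\,x^{3/2})^k$ with $x\ge1$, and use Lemma 6.2 with $L=kx$. Then
$$N^\alpha k^{-k/4}\mathrm e^{-L}=k^{(2\alpha-1)k/4}\big(C_0^\alpha x^{3\alpha/2}\mathrm e^{-x}\big)^k,$$
and the bracket is bounded in $x$. ∎

### 6.3 The optimal dependence on the data dimension

**Theorem 6.4.** *Under Assumption 2.1 and for $k\ge10$, the minimal error of additive estimators satisfies the following bounds, with constants independent of $k$ and $s$.*

1. *For $3\le N\le k^{k/2}$,*
$$N^{-1/2-C/\log\log N}\le\mathcal E(N,k)\le CN^{-1/2}.$$
2. *For fixed $\gamma>1/2$ and all sufficiently large $k$,*
$$\exp\big(-Ck^{2(1+\gamma)/3}\big)\le\mathcal E(k^{\gamma k},k)\le\exp\big(-ck^{2(1+\gamma)/3}\big).$$
3. *For fixed $\alpha>1/2$,*
$$c^k\,k^{(2\alpha-1)k/4}\le\sup_{N\ge2}N^\alpha\,\mathcal E(N,k)\le C^k\,k^{(2\alpha-1)k/4}.$$

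*Proof.* For the upper bounds, we compute the first term of (2.1) from the node $y=0$ and apply a cubature rule to $g\circ\rho$.

In (1), use Monte Carlo. Since $|g(x)|\le\max\{1,x^2\}$, Jensen's inequality gives $I(|g\circ\rho|^2)\le1+I(\rho^4)\le1+\mathrm e^{6M^2}$. The lower bound is Corollary 5.3.

In (2), apply Lemmas 6.1 and 6.2 with $L=ck^{2(1+\gamma)/3}$ and $c$ small. For the lower bound, apply Theorem 5.2 with $L=2k^{2(1+\gamma)/3}$. Its hypothesis holds once $2^{3k/2}\ge L^{14}$. In both cases $k\log k=o(L)$.

In (3), the upper bound follows from Lemma 6.1 and Corollary 6.3. The lower bound follows from (5.2) by taking $N=k^{k/2}$. ∎

*Remark 6.5.* The bounds in [12] concern the integral truncated to $[-K,K]^k$. Suppose $K$ is so large that the truncation error on $\mathcal G_k$ is below half the right-hand side of (5.2). Then the lower bound in (3) also holds for the truncated problem, by the triangle inequality.

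## 7 Sparse tensor product cubature for the double integral

We now approximate the inner integrals too, and count every evaluation of $f$. We use the summability condition under which [12] obtains the rate $N^{-1+\delta}$.

**Assumption 7.1.** We have $\boldsymbol b\in\ell^p$ for some $0<p\le2/3$ with $p<1/\beta$.

We rely on the standard bound for randomly shifted rank-1 lattice rules [13, Theorem 5.1]. Given positive weights $(\gamma_{\mathfrak u})_{\mathfrak u\subseteq\{1,\dots,s\}}$ and $\lambda\in(\frac12,1]$, there is such a rule with $2^m$ points whose R.M.S. error for a smooth $F:\Theta_s\to\mathbb R$ is at most
$$\Big(2^{1-m}\sum_{\mathfrak u\ne\emptyset}\gamma_{\mathfrak u}^\lambda\varrho^{|\mathfrak u|}\Big)^{1/(2\lambda)}\Big(\sum_{\mathfrak u}\gamma_{\mathfrak u}^{-1}\sup|\partial_{\mathfrak u}F|^2\Big)^{1/2}.\tag{7.1}$$
Here $\varrho=2\zeta(2\lambda)/(2\pi^2)^\lambda$, and $\partial_{\mathfrak u}$ is the first order mixed derivative in the variables indexed by $\mathfrak u$.

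**Lemma 7.2.** *Under Assumptions 2.1 and 7.1, let $\alpha'\in(\frac12,1)$. There are randomly shifted lattice rules $\mu_m$ with $2^m$ points such that, for all $G\in\mathcal G_k$,*
$$\sqrt{\mathbb E\|g\circ\rho_{\mu_m}-g\circ\rho\|_*^2}\le C^k2^{-\alpha'm}.$$
*They also integrate $\|G\|^2$ with R.M.S. error at most $C2^{-\alpha'm}$. The constants may depend on $\alpha'$.*

*Proof.* Enlarging $\boldsymbol b$ within $\ell^p$, we may assume that all $b_j>0$. Put $B_{\mathfrak u}=4^{|\mathfrak u|}(|\mathfrak u|!)^\beta b_{\mathfrak u}$, where $b_{\mathfrak u}=\prod_{j\in\mathfrak u}b_j$. For every $x>0$,
$$\sum_{\mathfrak u}x^{|\mathfrak u|}B_{\mathfrak u}^p\le\sum_{n\ge0}(n!)^{\beta p-1}\Big(4^px\sum_jb_j^p\Big)^n<\infty .$$
In particular, the $B_{\mathfrak u}$ are bounded.

Choose $\lambda=1/(2\alpha')$ and $\gamma_{\mathfrak u}=B_{\mathfrak u}^{2/(1+\lambda)}$. If $|\partial_{\mathfrak u}F|\le B_{\mathfrak u}$ for all $\mathfrak u$, both sums in (7.1) are controlled by the powers $B_{\mathfrak u}^{2\lambda/(1+\lambda)}$. Since $2\lambda/(1+\lambda)>2/3\ge p$, the error is at most $C2^{-\alpha'm}$.

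For $z\in\mathcal T$, let $\psi=z\cdot G-\|G\|^2/2$ and $x=M\|z\|+M^2$. The Leibniz rule gives
$$|\partial_{\mathfrak u}\psi|\le x\,2^{|\mathfrak u|}(|\mathfrak u|!)^\beta b_{\mathfrak u}.$$
The case $z=0$ proves the claim about $\|G\|^2$.

Let $n=|\mathfrak u|\ge1$. Summed over the partitions of $\mathfrak u$ into $i$ blocks, the products of the factorials of the block sizes give the Lah number $\binom{n-1}{i-1}n!/i!$. As in [12, Sect. 5.1], Faà di Bruno's formula therefore yields
$$|\partial_{\mathfrak u}\mathrm e^\psi|\le|\mathrm e^\psi|\,2^nb_{\mathfrak u}(n!)^{\beta-1}\sum_{i=1}^n\binom{n-1}{i-1}\frac{n!}{i!}x^i\le|\mathrm e^\psi|\,\mathrm e^xB_{\mathfrak u}.$$
Treating real and imaginary parts separately, we get
$$\sqrt{\mathbb E|\rho_{\mu_m}(z)-\rho(z)|^2}\le C2^{-\alpha'm}\mathrm e^{2M\|y\|}.$$
Lemma 6.1 and Fubini's theorem complete the proof. ∎

**Theorem 7.3.** *Under Assumptions 2.1 and 7.1, let $k\ge10$ and $\alpha\in(\frac12,1)$. For every $N\ge1$ there is an additive estimator that makes at most $N$ evaluations of $f$ in expectation and satisfies*
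$$\text{R.M.S. error}\le C^k\,k^{(2\alpha-1)k/4}\,N^{-\alpha}\quad\text{on }\mathcal G_k,$$
*with $C$ independent of $k$ and $s$. Among additive estimators, the constant is optimal up to a factor $\mathrm e^{O(k)}$.*

*Proof.* Use Lemma 7.2 with $\alpha'=(1+\alpha)/2$. Define $F_0=g\circ\rho_{\mu_0}$ and $F_m=g\circ\rho_{\mu_m}-g\circ\rho_{\mu_{m-1}}$ for $m\ge1$. By Lemmas 6.1 and 7.2, $\sqrt{\mathbb E\|F_m\|_*^2}\le C^k2^{-\alpha'm}$.

For a level $\bar m\ge0$, let $N_m=\lceil2^{\bar m-m}(m+1)^{-2}\rceil$ and
$$A(G):=\frac12\int\|G\|^2\,\mathrm d\mu_{\bar m}-\sum_{m=0}^{\bar m}Q_{N_m}(F_m).$$
The rules $Q_{N_m}$ come from Corollary 6.3 and are independent of the inner shifts. The expected number of evaluations is at most $2^{\bar m}+\sum_m2^{m+1}N_m\le C_32^{\bar m}$, with an absolute constant $C_3$.

The sum $\sum_mI(F_m)$ telescopes to $I(g\circ\rho_{\mu_{\bar m}})$. Apply Corollary 6.3 conditionally on the inner shifts. By (2.1), the R.M.S. error is at most
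$$C^k2^{-\alpha'\bar m}+C^kk^{(2\alpha-1)k/4}\,2^{-\alpha\bar m}\sum_{m\ge0}(m+1)^{2\alpha}2^{-(\alpha'-\alpha)m},$$
and the series converges. Take $\bar m$ maximal with $C_32^{\bar m}\le N$. If $N<C_3$, return zero, which suffices because $0\le\mathrm{EIG}(G)\le M^2/2$.

An estimator with $N$ evaluations uses at most $N$ data nodes. Optimality therefore follows from Theorem 6.4(3). ∎

## 8 Conclusions

For additive estimators with model-independent nodes, the two dimensions of the design problem behave differently. Summable Gevrey bounds remove the parameter dimension from the error bound. The data dimension forces the constant $k^{(2\alpha-1)k/4}\mathrm e^{O(k)}$ at every rate $\alpha>1/2$, even for entire models with one parameter. The factor $\exp(k^2K^2/2)$ in the analysis of [12] can thus be avoided by changing the outer rule. However, no choice of weights, lattices or sparse index sets brings the constant for the EIG down to $\mathrm e^{O(k)}$.

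The obstruction is the unknown orientation of the model in data space. Each hard model lies in a three-dimensional subspace, so a method that first learns this subspace would handle it easily. To improve on the Monte Carlo exponent with a moderate constant, a method must leave the two classes studied here, for instance by adapting its data nodes to the model.

## A Technical results

**Lemma A.1.** *Let $d=2h\ge6$. Then $\lambda_\ell(t^n)=0$ unless $n-\ell$ is even and nonnegative. In that case, with $m=(n+\ell)/2$,*
$$\lambda_\ell(t^n)=2^{-n}\binom nm\Big/\binom{m+h-1}{h-1}.\tag{A.1}$$
*Moreover, $2^{-n}\binom nm\ge\mathrm e^{-\ell^2/n}/(n+1)$ for $n\ge1$.*

*Proof.* The Funk–Hecke and Rodrigues formulas [1, Ch. 2], followed by $\ell$ integrations by parts, give
$$\lambda_\ell(t^n)=\frac{\Gamma(h)}{2^\ell\sqrt\pi\,\Gamma(\ell+h-\frac12)}\int_{-1}^1\Big(\frac{\mathrm d^\ell}{\mathrm dt^\ell}t^n\Big)(1-t^2)^{\ell+h-3/2}\,\mathrm dt .$$
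This vanishes unless $n=\ell+2i$ with $i\in\mathbb N_0$. In that case, the beta integral and $\Gamma(i+\frac12)=\sqrt\pi\,(2i)!/(4^ii!)$ give
$$\lambda_\ell(t^n)=\frac{n!\,\Gamma(h)}{2^n\,i!\,\Gamma(m+h)},$$
which is (A.1).

For the last claim, put $x=\ell/n$. The binomial distribution with success probability $m/n$ has mode $m$, so it gives $m$ probability at least $1/(n+1)$. Hence
$$2^{-n}\binom nm\ge\frac{(1+x)^{-m}(1-x)^{-(n-m)}}{n+1}\ge\frac{\mathrm e^{-x(2m-n)}}{n+1}=\frac{\mathrm e^{-\ell^2/n}}{n+1}.\qquad∎$$
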